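\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{^{\intercal}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the asymptotic independence of spiked eigenvalues and linear spectral statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zheng, Pan and Zhong proved that the spiked eigenvalues of a large sample covariance matrix are asymptotically normal and asymptotically independent of its linear spectral statistics, assuming four moments and no block structure. We obtain both conclusions from one identity for the joint characteristic function, which is derived by removing a single observation. The proof needs no martingale central limit theorem, no truncation of the data matrix, no comparison with Gaussian data and no limit theorem for linear spectral statistics. It also covers smooth test functions and multiple spikes, and it shows that two assumptions of the original theorem are not needed for independence.
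\end{abstract}

\section{Introduction}

Inference about a high-dimensional covariance matrix is usually based either on a few isolated eigenvalues of the sample covariance matrix or on a sum over its whole spectrum. A procedure that combines the two kinds of statistics requires their joint distribution when the dimension $p$ is comparable to the sample size $n$.

Isolated eigenvalues are described by the spiked model of \cite{johnstone}. Their limits were found by \cite{baiksilverstein}, and their fluctuations for Gaussian data by \cite{paul}. \cite{by08,by12} allowed general entries with four moments, provided that the population covariance matrix is block diagonal. \cite{jiangbai} replaced the block structure by a condition on the population eigenvectors or on the fourth moment.

Sums over the spectrum are called linear spectral statistics (LSS). Their central limit theorem (CLT) is due to \cite{bs04}. \cite{panzhou} extended it to an arbitrary fourth moment, and \cite{najimyao} treated smooth test functions by the Helffer--Sj\"ostrand formula.

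As for the joint distribution, \cite{lihanyao} showed that the spiked eigenvalues are asymptotically independent of the trace in the block diagonal model. \cite{zzpz} proved independence from general LSS without a block structure, together with the CLT for the spiked eigenvalues in the same generality. Later work has mainly changed the model. \cite{liu} considered diverging spikes, and \cite{zhouyin} showed that independence can fail for sample correlation matrices.

The proof of \cite{zzpz} starts from a determinant equation, which leads to a quadratic form in a resolvent at a real point. This form requires a truncation at level $n^{1/4}$ and a family of high-probability events. Its fluctuation is found by the martingale CLT, with variance calculations adapted from \cite{bs04} and \cite{bmp}. Its mean is found separately by comparison with Gaussian data. Independence is then obtained by combining this martingale with the one in the proof of the CLT for LSS.

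This paper gives a proof that uses none of these steps. It rests on two observations. First, let $v$ be a spiked population eigenvector, $\lambda$ the corresponding eigenvalue of the sample covariance matrix $S$, and $\theta$ its centering. If $\chi$ is a smooth cutoff that isolates $\lambda$, then
\[
v\T(S-\theta)\chi(S)v=(\lambda-\theta)\,v\T\chi(S)v .
\]
So the spike, like the LSS, can be read from a smooth function of $S$. Only resolvents at nonreal points are then needed, and these have deterministic bounds. Second, the calculation that gives the mean of the resolvent remains valid when a bounded symmetric function of the observations is inserted in the expectation. Inserting the exponential that defines the joint characteristic function gives the centering, the variance, the normality and the independence together.

The ingredients have precedents. Deriving a differential equation for a characteristic function is the Stein--Tikhomirov method \citep{tikhomirov}. It was applied to LSS by \cite{lytovapastur} and, with resolvents and the removal of one column, by \cite{shcherbina}. \cite{noiry} studied outliers as atoms of the spectral measure in the direction $v$, and \cite{cdm} applied the Helffer--Sj\"ostrand formula to the mass of such an atom. Estimates like Lemma \ref{one}(iii) below are known; see \cite{najimyao}, \cite{chouard} and \cite{stark}. Finally, the bound in \eqref{cov}, which makes the cross term vanish, plays the same role in Section 6 of \cite{zzpz}. All these steps are proved here in the form needed. The only limit theorems we quote from random matrix theory are the classical ones on the location of eigenvalues, which the original proof also uses.

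Section 2 states the results, and Sections 3 and 4 prove them. A lemma on the deterministic centering is proved in the Appendix.

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and trace norms of a $p\times p$ matrix, so that $\|M\|_F\le\|M\|_*\le\sqrt p\,\|M\|_F$. For a random variable, $\|Y\|_k=(E|Y|^k)^{1/k}$. Transposition does not involve conjugation. Constants $C$ do not depend on $n$, and $n$ is always taken large enough.

\section{The main results}

Let $X=n^{-1/2}(q_{ij})$ be a $p\times n$ random matrix and $\Gamma$ a real nonrandom $p\times p$ matrix. Put
\[
S=\Gamma XX\T\Gamma\T,\qquad \Sigma=\Gamma\Gamma\T,\qquad \Gamma=\sum_{j=1}^p\sqrt{\alpha_j}\,v_ju_j\T ,
\]
where the last expression is a singular value decomposition and $u_j=(u_{j1},\dots,u_{jp})\T$. The spikes are $\alpha_1,\dots,\alpha_K$. We number the eigenvalues $\lambda_j$ of $S$ so that $\lambda_j$ has the same rank among them as $\alpha_j$ has among the eigenvalues of $\Sigma$. When the spikes are the leading population eigenvalues, $\lambda_1,\dots,\lambda_K$ are thus the leading sample eigenvalues.

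\subsection{Joint limiting law of simple spikes and linear spectral statistics}

\noindent\textbf{Assumption 1.} The $q_{ij}$ are independent copies of a fixed real random variable with mean $0$, variance $1$ and fourth moment $\gamma_4<\infty$.

\noindent\textbf{Assumption 2.} The ratio $c_n=p/n$ converges to $c\in(0,\infty)$.

\noindent\textbf{Assumption 3.} The norm $\|\Sigma\|$ is bounded, and the empirical spectral distribution $H_n$ of $\Sigma$ converges weakly to $H$.

Define
\[
\psi(x)=x+cx\int\frac{t}{x-t}\,dH(t),\qquad
\psi_n(x)=x+\frac xn\sum_{j>K}\frac{\alpha_j}{x-\alpha_j}.
\]

\noindent\textbf{Assumption 4.} The number $K$ and the spikes $\alpha_1>\dots>\alpha_K>0$ are fixed. The distance from the spikes to $\{\alpha_j:j>K\}$ is bounded away from zero, and $\psi'(\alpha_i)>0$ for $i\le K$.

These are Assumptions 1--4 of \cite{zzpz}, with two conventions of the spiked model written out. The spikes are omitted from $\psi_n$, since otherwise $\psi_n(\alpha_i)$ is undefined. The other eigenvalues do not approach a spike, which holds in the model of \cite{by12} because there they approach the support of $H$ uniformly.

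For $i,j\le K$ let
\[
\theta_i=\psi_n(\alpha_i),\qquad \rho_i=\frac{\alpha_i\psi_n'(\alpha_i)}{\theta_i},\qquad
\omega_{ij}=\sum_{l=1}^pu_{il}^2u_{jl}^2,\qquad \kappa=\gamma_4-3,
\]
\begin{equation}\label{Omega}
\zeta_i=\sqrt n\,\frac{\lambda_i-\theta_i}{\theta_i},\qquad
(\Omega_n)_{ij}=2\delta_{ij}\frac{\alpha_i\rho_i}{\theta_i}+\kappa\rho_i\rho_j\omega_{ij}.
\end{equation}
Since $\psi(x)-x\psi'(x)=c\int tx^2(x-t)^{-2}dH(t)\ge0$, the numbers $\theta_i$ and $\rho_i$ have positive limits, namely $\psi(\alpha_i)$ and $\alpha_i\psi'(\alpha_i)/\psi(\alpha_i)$.

Let $F^{c_n,H_n}$ be the Mar\v cenko--Pastur law with parameters $c_n$ and $H_n$. Its Stieltjes transform $m^0$ is determined as follows. For $\im z>0$, the number $\underline m^0=-(1-c_n)/z+c_nm^0$ is the solution in the upper half plane of
\begin{equation}\label{MP}
z=-\frac1{\underline m^0}+c_n\int\frac{t}{1+t\underline m^0}\,dH_n(t).
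\end{equation}
A test function is a real $C^\infty$ function $\varphi$ on an open interval containing
\[
\mathcal I=\Big[\liminf_n\lambda_{\min}(\Sigma)\,1_{\{c<1\}}(1-\sqrt c)^2,\ \limsup_n\|\Sigma\|(1+\sqrt c)^2\Big].
\]
Its LSS is
\[
L_p(\varphi)=\sum_{j=1}^p\varphi(\lambda_j)-p\int\varphi\,dF^{c_n,H_n}.
\]

\begin{Th}\label{main}
Under Assumptions 1--4, let $\varphi_1,\dots,\varphi_k$ be test functions. Then the vectors $\zeta=(\zeta_1,\dots,\zeta_K)\T$ and $L=(L_p(\varphi_1),\dots,L_p(\varphi_k))\T$ are tight, and for all $s\in\mathbb R^K$ and $t\in\mathbb R^k$,
\begin{equation}\label{factor}
Ee^{\ii s\T\zeta+\ii t\T L}-e^{-s\T\Omega_ns/2}\,Ee^{\ii t\T L}\longrightarrow0 .
\end{equation}
In particular $\zeta$ and $L$ are asymptotically independent: $\Cov\{h_1(\zeta),h_2(L)\}\to0$ for all bounded continuous $h_1,h_2$. If $\Omega_n\to\Omega$, then $\zeta\stackrel D\to N(0,\Omega)$.
\end{Th}

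\begin{Rem}
Convergence of $\Omega_n$ is Assumption 5 of \cite{zzpz}, and the entries of $\Omega$ are their $\sigma_i^2$ and $\sigma_{ij}$. Theorem \ref{main} therefore contains their Theorem 2.2 (normality) and their Theorem 2.4 (independence). For independence it needs neither their Assumptions 5 and 7 nor analyticity of the test functions.
\end{Rem}

\begin{Rem}
If $\Omega_n\to\Omega$ and $L$ has any limit law, then \eqref{factor} shows that $(\zeta,L)$ converges to the product of $N(0,\Omega)$ and that law. Assumption 7 of \cite{zzpz} is the condition under which \cite{panzhou} give a normal limit for $L$, and in that case the joint limit is normal.
\end{Rem}

\subsection{Multiple spikes}

The next result contains Theorem 2.3 of \cite{zzpz}.

\begin{Th}\label{multi}
Let Assumptions 1--4 hold, except that spikes may be equal. Let $J$ be the set of indices of one spike $\alpha$, and write $\theta,\rho$ for the common values of $\theta_i,\rho_i$, $i\in J$. Suppose that
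\begin{equation}\label{multicov}
\frac{\alpha\rho}{\theta}(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})
+\kappa\rho^2\sum_{l=1}^pu_{il}u_{jl}u_{i'l}u_{j'l}
\end{equation}
converges for all $i,j,i',j'\in J$. Then $(\zeta_i)_{i\in J}$, in decreasing order, converges in law to the ordered eigenvalues of a centered symmetric Gaussian matrix whose entries $(i,j)$ and $(i',j')$ have this limit as their covariance. It is asymptotically independent of $L$.
\end{Th}

\section{Proof of Theorem \ref{main}}

Four standard results are used.

1. Let $q$ be the first column of $(q_{ij})$. For nonrandom complex matrices $A$ and $B$, direct expansion gives
\begin{equation}\label{quad}
E(q\T Aq-\tr A)(q\T Bq-\tr B)=\tr AB+\tr AB\T+\kappa\sum_lA_{ll}B_{ll}.
\end{equation}

2. The Efron--Stein inequality \citep[Theorem 3.1]{blm}. If $Y$ is a square integrable symmetric function of the columns of $X$, and $Y'$ does not depend on $q$, then $\Var Y\le nE|Y-Y'|^2$.

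3. The Helffer--Sj\"ostrand formula \citep[Chapter 8]{ds}. Let $f\in C_c^\infty(\mathbb R)$, and let $\cD\subset\mathbb C$ be an open set containing its support. Then $f$ has an extension $\tilde f\in C_c^\infty(\cD)$ with $|\bar\partial\tilde f(z)|\le C_N|\im z|^N$ for every $N$. Put $d\mu_f=\pi^{-1}\bar\partial\tilde f(z)\,d^2z$. For $h$ holomorphic on $\cD$ and $x$ real, the Cauchy--Pompeiu formula for $h\tilde f$ gives
\begin{equation}\label{HS}
\int\frac{h(z)}{x-z}\,d\mu_f(z)=h(x)f(x),\qquad \int h\,d\mu_f=0 .
\end{equation}

4. Location of the eigenvalues. Each neighborhood of $\mathcal I$ contains the support of $F^{c_n,H_n}$ for large $n$ and, with probability tending to one, the spectrum of $S$ (\citealp{ybk,baiyin}; see Section 1 of \citealp{bs04}). Next, let $[x,y]\subset(0,\infty)$ have distance bounded away from zero from the spectrum of $\Sigma$, and let $\psi'>0$ on $[x,y]$. Then, with probability tending to one, $S$ has no eigenvalue in $[\psi(x),\psi(y)]$ and has as many eigenvalues above $\psi(y)$ as $\Sigma$ has above $y$. This is the exact separation theorem of \cite{bs98,bs99}, expressed through the description of the support in \cite{sc}. Apply it to $[\alpha_i-\epsilon_0,\alpha_i-\epsilon]$ and $[\alpha_i+\epsilon,\alpha_i+\epsilon_0]$, with $\epsilon_0$ small and $0<\epsilon<\epsilon_0$. It follows that $\lambda_i\to\psi(\alpha_i)$ in probability, and that a fixed neighborhood $\mathcal N_i$ of $\psi(\alpha_i)$ contains, with probability tending to one, exactly those $\lambda_j$ for which $\alpha_j=\alpha_i$.

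\medskip
Below, $z$ and $w$ are nonreal points of a fixed bounded set. \emph{The constants in $O(\cdot)$ are nonrandom and may contain fixed powers of $|\im z|^{-1}$ and $|\im w|^{-1}$.} All such powers are integrable against $|\mu_f|$.

\subsection{Removing one observation}

Let $E_1$ denote integration over $q$ alone, and set
\[
r=n^{-1/2}\Gamma q,\qquad G=(S-z)^{-1},\qquad G_1=(S-rr\T-z)^{-1},\qquad
Q(A)=r\T Ar-\frac1n\tr\Sigma A,
\]
\[
\beta=\frac1{1+r\T G_1r},\qquad \bar\beta=\frac1{1+n^{-1}\tr\Sigma G_1},\qquad
b=E\beta,\qquad \Pi=(b\Sigma-z)^{-1}.
\]
The resolvent identity gives
\begin{equation}\label{SM}
Gr=\beta G_1r,\quad G_1-G=\beta G_1rr\T G_1,\quad \beta=1-r\T Gr,\quad \beta=\bar\beta-\beta\bar\beta Q(G_1).
\end{equation}
For $x\ge0$ and $\im z>0$, both $1/(x-z)$ and $z/(x-z)$ have nonnegative imaginary part. Hence $z/\beta$, $z/\bar\beta$ and $z-b\alpha_j$ have imaginary part at least $\im z$. By this and conjugation, $\|G\|$, $\|G_1\|$, $\|\Pi\|$, $\beta$, $\bar\beta$ and $b$ are all $O(1)$. If $A$ does not depend on $q$, then by \eqref{quad}
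\begin{equation}\label{Qbound}
E_1Q(A)=0,\qquad E_1|Q(A)|^2\le Cn^{-2}\|A\|_F^2 .
\end{equation}
In particular $\|\beta-\bar\beta\|_2=O(n^{-1/2})$.

\begin{Lemma}\label{one}
For a nonrandom complex matrix $M$, let
\[
D_M=G_1MG_1-\bar\beta\tau G_1,\qquad \tau=n^{-1}\tr\Sigma G_1MG_1 .
\]
\begin{itemize}
\item[(i)] The variable $\tr MG+\beta Q(D_M)$ does not depend on $q$, and $\|Q(D_M)\|_2=O(\|M\|_F/n)$.
\item[(ii)] If $\Phi$ is a symmetric function of the columns of $X$ and $|\Phi|\le1$, then
\[
E[\Phi\tr M(G-\Pi)]=-nE[\Phi\beta Q(G_1M\Pi)]+O(\|M\|_*/n).
\]
\item[(iii)] Both $\|\tr M(G-\Pi)\|_2$ and $\|\tr M(G_1-\Pi)\|_2$ are $O(\|M\|_F/\sqrt n)$. Both $\|\beta-b\|_2$ and $\|\bar\beta-b\|_2$ are $O(n^{-1/2})$.
\end{itemize}
\end{Lemma}

\begin{proof}
By \eqref{SM},
\[
\tr M(G_1-G)=\beta Q(G_1MG_1)+\beta\tau=\beta Q(D_M)+\bar\beta\tau .
\]
Since $\tau=O(\|M\|_*/n)$ and $\|G_1\|_F=O(\sqrt n)$, we have $\|D_M\|_F=O(\|M\|_F)$. This proves (i). Together with the Efron--Stein inequality it also gives
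\begin{equation}\label{var}
\|\tr M(G_1-G)\|_2=O(\|M\|_*/n),\qquad \Var(\tr MG)=O(\|M\|_F^2/n).
\end{equation}

For (ii), use $I+zG=SG$ and the symmetry between the columns:
\[
E[\Phi\tr M(I+zG)]=nE[\Phi\,r\T GMr]=nE[\Phi\beta Q(G_1M)]+E[\Phi\beta\tr M\Sigma G_1].
\]
In the last term replace $G_1$ by $G$, using \eqref{var}. By symmetry, $\beta=1-r\T Gr$ can then be replaced by its average over the columns,
\begin{equation}\label{avg}
1-n^{-1}\tr SG=1-c_n-zn^{-1}\tr G,
\end{equation}
which has mean $b$ and variance $O(n^{-2})$. The last term is therefore $bE[\Phi\tr M\Sigma G]+O(\|M\|_*/n)$, and
\[
E[\Phi\tr M(I-\Pi^{-1}G)]=nE[\Phi\beta Q(G_1M)]+O(\|M\|_*/n).
\]
Replacing $M$ by $M\Pi$ proves (ii).

For (iii), take $\Phi=1$. Since $E[\bar\beta Q(G_1M\Pi)]=0$, we may replace $\beta$ by $\beta-\bar\beta$ in (ii). The Cauchy--Schwarz inequality gives $E\tr M(G-\Pi)=O(\|M\|_F/\sqrt n)$, and the first assertion follows from \eqref{var}. With $M=\Sigma$ it gives $\Var(1/\bar\beta)=O(n^{-2})$. As $\bar\beta=O(1)$, comparing two independent copies shows that $\Var\bar\beta=O(n^{-2})$ as well. The second assertion now follows from $\|\beta-\bar\beta\|_2=O(n^{-1/2})$.
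\end{proof}

The next lemma identifies the deterministic terms. Its proof is in the Appendix.

\begin{Lemma}\label{det}
(i) $E\tr G-pm^0=O(1)$.

(ii) For each $i\le K$ there are a fixed disc $\cD_i$ centered at $\psi(\alpha_i)$ and a function $m_i$, depending on $n$, such that $m_i(z)-\rho_i/(\theta_i-z)$ is holomorphic on $\cD_i$, is bounded there uniformly in $n$, and
\[
(\alpha_ib-z)^{-1}=m_i(z)+O(n^{-1}),\qquad z\in\cD_i\setminus\mathbb R .
\]
\end{Lemma}

\subsection{Reduction to one identity}

Let $g_i(z)=v_i\T Gv_i$. Since $\Pi v_i=(\alpha_ib-z)^{-1}v_i$, the two lemmas give
\begin{equation}\label{gm}
\|g_i-m_i\|_2=O(n^{-1/2})\quad\text{on }\cD_i .
\end{equation}
Fix a real $\chi_i\in C_c^\infty(\mathbb R)$ that equals $1$ near $\psi(\alpha_i)$ and is supported in $\mathcal N_i\cap\cD_i$. Take $\mu_i=\mu_{\chi_i}$ with compact support in $\cD_i$, and define
\[
Z_i=\frac{\sqrt n}{\rho_i\theta_i}\,v_i\T(S-\theta_i)\chi_i(S)v_i,\qquad
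d\nu_i(z)=\frac{z-\theta_i}{\rho_i\theta_i}\,d\mu_i(z).
\]
By \eqref{HS}, $\int m_i\,d\mu_i=\rho_i$ and $\int m_i\,d\nu_i=0$. Hence
\begin{equation}\label{Zrep}
v_i\T\chi_i(S)v_i=\int g_i\,d\mu_i=\rho_i+o_p(1),\qquad
Z_i=\sqrt n\int g_i\,d\nu_i=\sqrt n\int(g_i-m_i)\,d\nu_i ,
\end{equation}
and $\|Z_i\|_2\le C$. With probability tending to one, $\lambda_i$ is the only eigenvalue in the support of $\chi_i$, and then $Z_i=\zeta_i\,v_i\T\chi_i(S)v_i/\rho_i$. So $\zeta=Z+o_p(1)$, and $\zeta$ is tight.

Given $t$, choose a real $f\in C_c^\infty(\mathbb R)$ that equals $\sum_jt_j\varphi_j$ near $\mathcal I$. With probability tending to one,
\[
t\T L=\tr f(S)-p\int f\,dF^{c_n,H_n}=\int(\tr G-pm^0)\,d\mu_f .
\]
The right side is bounded in $L^2$ by \eqref{var} and Lemma \ref{det}(i), so $L$ is tight.

We shall prove that, for every $s\in\mathbb R^K$ and $i\le K$,
\begin{equation}\label{stein}
E[Z_i\Phi]-\ii(\Omega_ns)_i\,E\Phi\to0,\qquad\text{where }\Phi=e^{\ii\Theta},\quad \Theta=s\T Z+\tr f(S).
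\end{equation}
This implies the theorem. Indeed, let $\phi_n(x)=Ee^{\ii xs\T Z+\ii\tr f(S)}$. By \eqref{stein} with $xs$ in place of $s$, the function $\phi_n'(x)+x\,s\T\Omega_ns\,\phi_n(x)$ tends to zero pointwise on $[0,1]$, and it is uniformly bounded. Multiplying by $e^{x^2s\T\Omega_ns/2}$ and integrating gives
\begin{equation}\label{Zfactor}
Ee^{\ii s\T Z+\ii\tr f(S)}-e^{-s\T\Omega_ns/2}Ee^{\ii\tr f(S)}\to0,
\end{equation}
which yields \eqref{factor}. Every subsequence has a further subsequence along which $\Omega_n$ and the law of $(\zeta,L)$ converge. By \eqref{factor} the limit law is a product whose first factor is $N(0,\lim\Omega_n)$. This gives the remaining assertions.

\subsection{Proof of the identity \eqref{stein}}

Fix $i$, and let $z$ lie in the support of $\mu_i$. In this subsection $o(1)$ denotes a nonrandom term that is $O(1)$ and tends to zero for fixed nonreal $z\ne w$. By dominated convergence such terms remain negligible after integration against $\mu_f$ or $\nu_j$. In each relation below the other terms are $O(1)$, so only the pointwise convergence needs to be checked.

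Put $y_j(z)=\Gamma\T G_1(z)v_j$ and
\[
\xi=nQ(G_1v_iv_i\T)=\sqrt{\alpha_i}\,\{(q\T y_i)(q\T u_i)-u_i\T y_i\},
\]
where an omitted argument is $z$. Then $E_1\xi=0$ and $\|\xi\|_2=O(1)$. Lemma \ref{one}(ii) with $M=v_iv_i\T$ and Lemma \ref{det}(ii) give
\begin{equation}\label{start}
\sqrt n\,E[(g_i-m_i)\Phi]=-m_i\sqrt n\,E[\xi\beta\Phi]+o(1).
\end{equation}

We use two properties of $\xi$. First, if $D$ is symmetric and does not depend on $q$, then \eqref{quad} gives
\begin{equation}\label{cov}
nE_1[\xi Q(D)]=\sqrt{\alpha_i}\Big\{2u_i\T\Gamma\T D\Gamma y_i+\kappa\sum_lu_{il}y_{il}(\Gamma\T D\Gamma)_{ll}\Big\}=O(\|D\|).
\end{equation}
The bound involves the spectral norm, and not the Frobenius norm, because $\xi$ comes from a matrix of rank one.

Second, for fixed $z$ and any random variables $Y_n,\epsilon_n$,
\begin{equation}\label{ui}
E[\xi Y_n\epsilon_n]\to0\quad\text{if }\|Y_n\|_2\le C,\ |\epsilon_n|\le C\text{ and }\epsilon_n\to0\text{ in probability}.
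\end{equation}
To see this, write $q=q'+q''$ with $q'_l=q_l1_{\{|q_l|\le T\}}-Eq_l1_{\{|q_l|\le T\}}$. Moment bounds for sums of independent centered variables give $\|q\T y_i\|_4\le C$, $\|u_i\T q'\|_8\le C_T$ and $\|u_i\T q''\|_4\le C\|q_1''\|_4$. By H\"older's inequality,
$\|\xi\epsilon_n\|_2\le C_T\|\epsilon_n\|_8+C\|q_1''\|_4$.
Let $n\to\infty$ and then $T\to\infty$.

\medskip
\noindent\textbf{Linearization.}
The variable $\Theta$ is a sum of integrals of $\tr MG(w)$. The matrix $M=I$ is integrated against $\mu_f$, and $M=\sqrt n\,v_jv_j\T$ against $s_j\nu_j$. In both cases $\|M\|_F\le C\sqrt n$. So by Lemma \ref{one}(i), the real variable $\Delta=\Theta-E_1\Theta$ satisfies $\|\Delta\|_2\le Cn^{-1/2}$. Let $\Phi_1=e^{\ii E_1\Theta}$, which does not depend on $q$. By \eqref{SM},
\[
\beta\Phi=\bar\beta\Phi_1-\beta\bar\beta\Phi\cdot Q(G_1)+\bar\beta\Phi_1\frac{e^{\ii\Delta}-1}{\Delta}\cdot\Delta .
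\]
Multiply by $\sqrt n\,\xi$ and take expectations. The first term contributes zero. In the other two, $\sqrt n\,Q(G_1)$ and $\sqrt n\,\Delta$ are bounded in $L^2$. By \eqref{ui} and Lemma \ref{one}(iii), their bounded coefficients can be replaced by $-b^2\Phi_1$ and $\ii b\Phi_1$. The term with $Q(G_1)$ is then $O(n^{-1/2})$ by \eqref{cov}. Since $E[\Phi_1\xi\Delta]=E[\Phi_1\xi\Theta]$, we obtain
\begin{equation}\label{lin1}
\sqrt n\,E[\xi\beta\Phi]=\ii b(z)\sqrt n\,E[\Phi_1\xi\Theta]+o(1).
\end{equation}
For each of the matrices $M$ above, Lemma \ref{one}(i) and \eqref{ui} give in the same way
\begin{equation}\label{lin2}
\sqrt n\,E[\Phi_1\xi\tr MG(w)]=-b(w)\sqrt n\,E[\Phi_1\xi Q(D_M(w))]+o(1).
\end{equation}

\medskip
\noindent\textbf{The contribution of the LSS.}
For $M=I$ we have $\|D_M\|=O(1)$. By \eqref{cov}, the right side of \eqref{lin2} is $o(1)$. Thus the term $\tr f(S)$ of $\Theta$ contributes nothing to \eqref{lin1}. This is the reason for the independence.

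\medskip
\noindent\textbf{The contribution of the spikes.}
For $M=\sqrt n\,v_jv_j\T$, the part $\bar\beta\tau G_1$ of $D_M(w)$ is negligible by \eqref{cov}. The remaining part $D$ satisfies $\Gamma\T D\Gamma=\sqrt n\,y_j(w)y_j(w)\T$. Combining \eqref{start}, \eqref{cov}, \eqref{lin1} and \eqref{lin2} gives
\begin{equation}\label{comb}
\sqrt n\,E[(g_i-m_i)\Phi]=\ii\sum_js_j\int m_i(z)b(z)b(w)\,E[\Phi_1R_j]\,d\nu_j(w)+o(1),
\end{equation}
where
\[
R_j=\sqrt{\alpha_i}\Big\{2\,u_i\T y_j(w)\;y_j(w)\T y_i(z)+\kappa\sum_lu_{il}\,y_{il}(z)\,y_{jl}(w)^2\Big\}.
\]

By Lemmas \ref{one}(iii) and \ref{det}(ii), uniformly over nonrandom unit vectors $e$,
\[
\big\|e\T\{y_j(w)-\sqrt{\alpha_j}\,m_j(w)u_j\}\big\|_2=O(n^{-1/2}),
\]
and likewise for $y_i(z)$. We use this for $u_i\T y_j(w)$ and, one at a time, for the three factors in the sum over $l$. For the latter, note that an error vector $d$ satisfies
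$|\sum_lu_{il}d_lx_lx_l'|\le(\sum_lu_{il}^2|d_l|^2)^{1/2}\|x\|\|x'\|$ for any vectors $x,x'$, and that $\sum_lu_{il}^2=1$. Hence, up to $O(n^{-1/2})$ in $L^2$, the variable $R_j$ equals
\begin{equation}\label{R}
2\delta_{ij}\alpha_im_i(w)\;y_i(z)\T y_i(w)+\kappa\omega_{ij}\alpha_i\alpha_jm_i(z)m_j(w)^2 .
\end{equation}

To evaluate the remaining inner product, we put the removed observation back. We have
\[
y_i(z)\T y_i(w)=E_1[q\T y_i(z)\,q\T y_i(w)],\qquad \beta(z)\,q\T y_i(z)=\sqrt n\,r\T G(z)v_i .
\]
The product $q\T y_i(z)\,q\T y_i(w)$ is $O(1)$ in $L^2$, and $\|b(z)b(w)\Phi_1-\beta(z)\beta(w)\Phi\|_2=O(n^{-1/2})$. The Cauchy--Schwarz inequality and symmetry therefore give
\begin{equation}\label{back}
\begin{aligned}
b(z)b(w)E[\Phi_1\,y_i(z)\T y_i(w)]&=nE[\Phi\,v_i\T G(z)rr\T G(w)v_i]+o(1)\\
&=E[\Phi\,v_i\T G(z)SG(w)v_i]+o(1)\\
&=\frac{zm_i(z)-wm_i(w)}{z-w}\,E\Phi+o(1).
\end{aligned}
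\end{equation}
The last step uses $G(z)SG(w)=\{zG(z)-wG(w)\}/(z-w)$ and \eqref{gm}. By Lemma \ref{det}(ii), the last quotient in \eqref{back} is $\rho_i\theta_i/\{(\theta_i-z)(\theta_i-w)\}$ plus a holomorphic function of $(z,w)$ that is bounded on compact subsets of $\cD_i\times\cD_i$, uniformly in $n$. In particular the quotient is $O(1)$.

Insert \eqref{R} and \eqref{back} in \eqref{comb}, use $\alpha_ibm_i=1+zm_i+O(n^{-1})$, and integrate against $\nu_i$. By \eqref{Zrep},
\[
E[Z_i\Phi]=\ii\,E\Phi\sum_js_j\iint\mathcal K_{ij}(z,w)\,d\nu_i(z)\,d\nu_j(w)+o(1),
\]
where
\[
\mathcal K_{ij}=m_i(z)m_j(w)\Big[2\delta_{ij}\alpha_i\frac{zm_i(z)-wm_i(w)}{z-w}+\kappa\omega_{ij}\{1+zm_i(z)\}\{1+wm_j(w)\}\Big].
\]
The function $(\theta_i-z)^2(\theta_j-w)^2\mathcal K_{ij}$ is holomorphic on $\cD_i\times\cD_j$. Its value at $(\theta_i,\theta_j)$ is
\[
\rho_i\rho_j\big(2\delta_{ij}\alpha_i\rho_i\theta_i+\kappa\omega_{ij}\rho_i\theta_i\rho_j\theta_j\big).
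\]
By \eqref{HS} in each variable, the double integral is this value divided by $\rho_i\theta_i\rho_j\theta_j$, which is $(\Omega_n)_{ij}$. This proves \eqref{stein} and Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{multi}}

Distinctness of the spikes was used only to pass from $Z$ to $\zeta$. So \eqref{Zrep} and \eqref{Zfactor} remain valid, with a common cutoff $\chi$ for the indices in $J$. Let $V_J$ and $U_J$ have columns $v_i$ and $u_i$, $i\in J$, and put
\[
W=\frac{\sqrt n}{\rho\theta}V_J\T(S-\theta)\chi(S)V_J,\qquad P=\rho^{-1}V_J\T\chi(S)V_J .
\]
Let $A=R\diag(s)R\T$ be a fixed real symmetric matrix, with $R$ orthogonal. Replacing $(V_J,U_J)$ by $(V_JR,U_JR)$ gives another singular value decomposition of $\Gamma$. In that decomposition $\tr AW=\sum_{i\in J}s_iZ_i$, and the quadratic form in \eqref{Zfactor} equals
\[
2\frac{\alpha\rho}{\theta}\tr A^2+\kappa\rho^2\sum_l(U_JAU_J\T)_{ll}^2 .
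\]
This is the variance of $\tr AW$ prescribed by \eqref{multicov}. Hence $W$ converges in law to the stated Gaussian matrix and is asymptotically independent of $L$. The same change of basis in \eqref{Zrep} gives $\tr AP\to\tr A$, so $P\to I$ in probability.

Let $\hat V_J$ consist of orthonormal eigenvectors of $S$ for $\lambda_i$, $i\in J$, and let $B=\rho^{-1/2}V_J\T\hat V_J$. With probability tending to one, $P=BB\T$ is invertible and $W=B\diag(\zeta_i)_{i\in J}B\T$. Then $P^{-1/2}B$ is orthogonal, so the $\zeta_i$ are the eigenvalues of $P^{-1/2}WP^{-1/2}=W+o_p(1)$. The theorem follows from the continuity of ordered eigenvalues. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{det}}

By conjugation we may assume $\im z>0$. Put $a=z/b$. By \eqref{avg}, $-1/a$ is the Stieltjes transform of the expected empirical spectral distribution $\underline F$ of $X\T\Gamma\T\Gamma X$. This distribution has mean $n^{-1}\tr\Sigma\le C$. Jensen's inequality gives
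\[
\frac{\im a}{|a|^2\im z}=\int\frac{d\underline F(x)}{|x-z|^2}\ge\max\{|a|^{-2},C^{-1}\},
\]
so $\im a\ge\im z$ and $a=O(1)$. By \eqref{avg} and Lemma \ref{one}(iii),
\[
n(1-b)=\tr(I+z\Pi)+O(1)=\tr\Sigma(\Sigma-a)^{-1}+O(1).
\]
Let $\Psi$ denote either $\psi_n$ or the same function with the sum taken over all $j\le p$. The two differ by $O(n^{-1})$ at $a$. Multiplying the last display by $a/n$ therefore gives $\Psi(a)=z+O(n^{-1})$.

We claim that
\begin{equation}\label{stab}
\Psi(a')=z,\ \im a'>0\quad\Longrightarrow\quad \im a'\ge\im z,\quad a-a'=O(n^{-1}).
\end{equation}
First, $|a'|\le C$, because $\Psi(x)-x$ is uniformly bounded for large $|x|$. Next,
\[
\frac{\Psi(x)-\Psi(y)}{x-y}=1-\frac1n\sum_j\frac{\alpha_j^2}{(x-\alpha_j)(y-\alpha_j)} .
\]
When $y$ is the conjugate of $x$, the left side is $\im\Psi(x)/\im x$ and the right side is at most $1$. So $\im a'\ge\im z$. Now take $(x,y)=(a,a')$ and bound the modulus of each summand by the arithmetic-geometric mean inequality. This gives
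\[
|\Psi(a)-z|\ge\frac{|a-a'|}2\Big(\frac{\im\Psi(a)}{\im a}+\frac{\im z}{\im a'}\Big),
\]
which proves \eqref{stab} if $\im\Psi(a)\ge0$. Otherwise $|\Psi(a)-z|\ge\im z$, and then $|a-a'|\le(|a|+|a'|)|\Psi(a)-z|/\im z=O(n^{-1})$.

For (i), take the sum over all $j$ and $a'=-1/\underline m^0$. Equation \eqref{MP} says that $\Psi(a')=z$. So by \eqref{avg} and \eqref{stab},
\[
E\tr G-pm^0=n(1/a'-1/a)=O(1).
\]

For (ii), note that $\psi_n\to\psi$ uniformly on a complex neighborhood of $\alpha_i$. Hence $\re\psi_n'\ge c_0>0$ on a fixed closed disc $\mathcal B$ centered at $\alpha_i$, and all difference quotients of $\psi_n$ on $\mathcal B$ have real part at least $c_0$. It follows that $\psi_n$ is injective on $\mathcal B$ and preserves the sign of the imaginary part. By Rouch\'e's theorem, $\psi_n(\mathcal B)$ contains a fixed disc $\cD_i$ centered at $\psi(\alpha_i)$, which we take at a positive distance from $0$. Let $a_n:\cD_i\to\mathcal B$ be the inverse of $\psi_n$, and define
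\[
m_i(z)=\frac{a_n(z)}{z\{\alpha_i-a_n(z)\}} .
\]
Since $(\alpha_ib-z)^{-1}=a/\{z(\alpha_i-a)\}$, the required approximation follows from \eqref{stab} with $\Psi=\psi_n$ and $a'=a_n(z)$. The only pole of $m_i$ is the simple pole at $\theta_i$, with principal part $\rho_i/(\theta_i-z)$. Finally, $\psi_n$ is uniformly Lipschitz on $\mathcal B$, so $|m_i(z)|\le C/|\theta_i-z|$. The holomorphic part of $m_i$ is thus uniformly bounded near the boundary of $\cD_i$, and by the maximum principle on all of $\cD_i$. \qed

\end{document}
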